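# Mini-batch SGD via a positive renewal system: a short proof of the power-law loss asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Velikanov, Kuznedelev and Yarotsky found the late-time asymptotics of the loss of mini-batch SGD with momentum, with explicit constants, for power-law spectra under their Spectrally Expressible approximation. Their proof uses symbolic computation of generating functions, two computer-verified polynomial inequalities and a Tauberian theorem. We give a short proof that needs none of these. The key idea is to leave the noise term in one piece, so that the dynamics becomes a renewal system with nonnegative kernels, and the stability condition makes this system a contraction. The argument 1) covers the whole parameter range of the original theorem; 2) treats the signal-dominated phase, the noise-dominated phase and their common boundary together; 3) gives the asymptotics of the loss itself, from which the original statement about cumulative sums follows.

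## 1 Introduction

Mini-batch Stochastic Gradient Descent (SGD) with learning rate $\alpha$ and momentum $\beta$ is the iteration

$$
\mathbf v_{t+1}=\beta\mathbf v_t-\alpha\nabla L_{B_t}(\mathbf w_t),\qquad \mathbf w_{t+1}=\mathbf w_t+\mathbf v_{t+1},
$$

where $L_{B_t}$ is the loss on a random batch $B_t$. On least squares problems with power-law spectra, the mean loss $L(t)$ decays as a power of $t$. The exponent is set either by the initial error or by the sampling noise.

The main theorem of Velikanov et al. (2023, Theorem 2) makes this precise under their Spectrally Expressible (SE) approximation. It gives the leading term of $\sum_{t\le T}tL(t)$ in both phases. The proof computes the generating function of $L(t)$ by computer algebra and excludes singularities in $(0,1)$ by machine quantifier elimination. It then expands the derivative near $z=1$ and applies a Tauberian theorem.

Yarotsky & Velikanov (2025) later obtained pointwise asymptotics from a combinatorial expansion of the loss into products of "propagators". Their theorem assumes that the propagators are nonnegative, which can fail under the hypotheses of the 2023 theorem (see Section 3). Our goal is an elementary proof for the full range of parameters.

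**Outline and main contributions.**

1. We write the dynamics as a **positive renewal system** whose kernels are squares of noiseless Heavy Ball trajectories (Section 3). Positivity is then automatic, and the only characteristic polynomial to examine is a quadratic.
2. We show, by a one-line identity, that the stability condition makes this system a **contraction** in an explicitly weighted maximum norm. This replaces the computer-assisted inequalities.
3. We derive the **pointwise loss asymptotics** from the contraction (Section 4). No generating functions, Tauberian theorem or expansion into products of propagators are needed.

Appendix A discusses related work. Appendix B contains the complete proofs, which use nothing beyond dominated convergence.

## 2 The setting and the second-moment dynamics

Let $\lambda_k>0$, $k\ge1$, be the eigenvalues of the Hessian, and put $a_k=\alpha\lambda_k$. Let $M_{k,t}$ be the $2\times2$ matrix of second moments of the $k$-th eigencomponents of $\mathbf w_t-\mathbf w^*$ and $\mathbf v_t$, where $\mathbf w^*$ is the solution. Denote its upper left entry by $C_{kk,t}$, so that $L(t)=\frac12\sum_k\lambda_kC_{kk,t}$.

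The SE dynamics of Velikanov et al. (2023, Section 4) starts from $M_{k,0}=\operatorname{diag}(C_{kk,0},0)$ with $C_{kk,0}\ge0$, and is defined by

$$
M_{k,t+1}=S_kM_{k,t}S_k^T+\gamma\alpha^2\lambda_k\big(2L(t)-\tau\lambda_kC_{kk,t}\big)\begin{pmatrix}1&1\\1&1\end{pmatrix},
\qquad S_k=\begin{pmatrix}1-a_k&\beta\\-a_k&\beta\end{pmatrix}. \tag{1}
$$

Here $\gamma$ is the noise amplitude (the inverse batch size for an infinite dataset) and $\tau$ is the SE parameter. Throughout, we assume

$$
-1<\beta<1,\qquad 0<\alpha<2(1+\beta)/\lambda_{\max},\qquad \gamma,\tau\in[0,1], \tag{2}
$$

and the power laws

$$
\lambda_k=\Lambda k^{-\nu}(1+o(1)),\qquad \sum_{l\ge k}\lambda_lC_{ll,0}=Kk^{-\varkappa}(1+o(1)), \tag{3}
$$

with $\nu>1$ and $\varkappa,\Lambda,K>0$. These are the original hypotheses, except that we also allow $\tau=0$.

The result involves the values at $z=1$ of the noise and signal generating functions of Velikanov et al. With $D_k=(1-\beta)a_k(2+2\beta-a_k)$, their formulas read

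$$
\widetilde U(1)=\sum_k\frac{\gamma(1+\beta)a_k^2}{D_k+\tau\gamma(1+\beta)a_k^2},\qquad
\widetilde V(1)=\sum_k\lambda_kC_{kk,0}\,\frac{(1+\beta)(1-\beta)^2+2\beta a_k}{D_k+\tau\gamma(1+\beta)a_k^2}. \tag{4}
$$

We take (4) as the definition of these two numbers and abbreviate $u=\widetilde U(1)$. The stability condition is $u<1$.

## 3 Reduction to a positive renewal system

**Renewal system.** Define the loss carried by mode $k$ and the noise level acting on it:

$$
y_k(t)=\tfrac12\lambda_kC_{kk,t},\qquad n_k(t)=L(t)-\tau y_k(t).
$$

The matrix $S_k$ advances the vector $(x_t,\,x_t-x_{t-1})^T$ along the noiseless recurrence

$$
x_{t+1}+\beta x_{t-1}=(1+\beta-a_k)\,x_t,\qquad t\ge0. \tag{5}
$$

Let $p_k(t)$ and $q_k(t)$ be its solutions with $(x_{-1},x_0)=(1,1)$ and $(0,1)$, respectively. They are the first entries of $S_k^t(1,0)^T$ and $S_k^t(1,1)^T$. Iterating (1) and taking the upper left entry therefore gives

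$$
y_k(t)=f_k(t)+\sum_{0\le s<t}g_k(t-s)\,n_k(s), \tag{6}
$$

where

$$
f_k(t)=y_k(0)\,p_k(t)^2,\qquad g_k(t)=\gamma a_k^2\,q_k(t-1)^2 .
$$

For each $t$, both $f_k(t)$ and $g_k(t)$ are nonnegative and summable in $k$.

We omit the index $k$ to denote a whole sequence, and we multiply and compare sequences entrywise. Then

$$
n(t)=Py(t),\qquad (Px)_k:=\sum_lx_l-\tau x_k .
$$

All matrix entries of $P$ lie in $[0,1]$. Hence $P$ preserves order and $\|Px\|_\infty\le\|x\|_1$. Induction in (6) gives

$$
y_k(t)\ge0,\qquad 0\le n_k(t)\le L(t)<\infty .
$$

**Stability as a contraction.** Put

$$
F_k=\sum_{t\ge0}f_k(t),\qquad G_k=\sum_{t\ge1}g_k(t),\qquad \omega_k=\frac1{1+\tau G_k}.
$$

The next lemma, proved in Appendix B.1, identifies the constants (4).

**Lemma 1.** *For each $k$, the sequences $f_k(t)$ and $g_k(t)$ decay exponentially in $t$. Moreover,*

$$
\sum_kG_k<\infty,\qquad \sum_k\omega_kG_k=u,\qquad \sum_k\omega_kF_k=\tfrac12\widetilde V(1)\in(0,\infty].
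$$

In particular, $0<\inf_k\omega_k\le\omega_k\le1$ and $\omega_k\to1$. Since $\tau\omega_kG_k=1-\omega_k$, for $u<1$ we obtain the relation on which the proof rests:

$$
\big[P(\omega G)\big]_k=\omega_k-(1-u)\le u\,\omega_k. \tag{7}
$$

Thus the total noise feedback $n\mapsto P(Gn)$ contracts the norm $\sup_k|n_k|/\omega_k$ by the factor $u$.

**Comparison with the scalar equation.** The earlier proofs absorb the term $-\tau y_k$ into the evolution of mode $k$. This gives a single scalar renewal equation, but its kernel $U_t$ can change sign. For example, take $\beta=0$, $\tau=\gamma=1$ and $a_k=\frac32k^{-4}$. Then (2) holds and $u=\frac12\sum_ka_k=\pi^4/120<1$, whereas

$$
U_t=\sum_ka_k^2(1-2a_k)^{t-1}\sim\tfrac94(-2)^{t-1}.
$$

In the scalar equation the loss decays only through cancellations between exponentially large terms. System (6) has no cancellations.

## 4 Loss asymptotics for power-law spectra

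Set

$$
\zeta=\frac\varkappa\nu,\qquad \eta=2-\frac1\nu\in(1,2),\qquad \xi=\min(\zeta,\eta),\qquad c=\frac{2\alpha\Lambda}{1-\beta},
$$

and

$$
C_{\rm signal}=\frac{K\,\Gamma(\zeta+1)}{2(1-\widetilde U(1))}\,c^{-\zeta},\qquad
C_{\rm noise}=\frac{\gamma\,\widetilde V(1)\,\Gamma(2-1/\nu)}{8\nu(1-\widetilde U(1))^2}\,c^{1/\nu}.
$$

The second constant is used only for $\zeta\ge\eta$, where the proof shows that $\widetilde V(1)$ is finite.

**Theorem 1.** *Assume (2), (3) and $\widetilde U(1)<1$. Then*

$$
\lim_{t\to\infty}t^\xi L(t)=C_*:=\begin{cases}C_{\rm signal},&\zeta<2-1/\nu,\\ C_{\rm signal}+C_{\rm noise},&\zeta=2-1/\nu,\\ C_{\rm noise},&\zeta>2-1/\nu.\end{cases} \tag{8}
$$

*Consequently,*

$$
\sum_{t=1}^TtL(t)=\Big(\frac{C_*}{2-\xi}+o(1)\Big)T^{2-\xi}. \tag{9}
$$

The leading term in (9) is $C_{\rm signal}T^{2-\zeta}/(2-\zeta)$ in the signal-dominated phase and $\nu C_{\rm noise}T^{1/\nu}$ in the noise-dominated phase. These are the two formulas of Velikanov et al. (2023, Theorem 2). The error can be written as a factor $1+o(1)$ whenever $C_*>0$. The only exception is $\gamma=0$, $\zeta>\eta$, where the original coefficient also vanishes and the statement has to be read as (9).

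**Idea of the proof.** Fix $\rho<1$ close to $1$ and cut the sum in (6) at $s=\rho t$. The initial error and the noise injected before time $\rho t$ have evolved for a long time, so their effect is given by noiseless asymptotics. They contribute $(1-u)C_*t^{-\xi}$ to every $n_k(t)$.

After time $\rho t$ the factor $s^{-\xi}$ is nearly constant, so the rescaled noise level $X=t^\xi n(t)$ approximately solves

$$
X=(1-u)C_*+P(GX).
$$

By (7), this map is a contraction with fixed point $C_*\omega$. Letting $k\to\infty$ turns $n_k(t)/\omega_k$ into $L(t)$. The full argument is in Appendix B.3.

## 5 Discussion

The proof has three stages: 1) write the dynamics as the positive system (6); 2) compute the sums and the decay of its noiseless kernels; 3) apply the contraction (7). Momentum matters only in the form of the kernels. The parameter $\tau$ does not enter the kernels at all, and affects the answer only through the weights $\omega_k$.

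The pointwise form (8) is also the one needed in applications. Velikanov et al. pass from (9) to (8) by an additional assumption, and base their study of optimal learning rates and negative momenta on it. Theorem 1 shows that this assumption holds throughout their parameter range. Like the original theorem, it concerns the SE dynamics (1) and does not address how well that dynamics approximates SGD on a given dataset.

## References

- J. A. D. Appleby, I. Győri, D. W. Reynolds. On exact convergence rates for solutions of linear systems of Volterra difference equations. *J. Difference Equ. Appl.* 12, 2006.
- S. Asmussen, S. Foss, D. Korshunov. Asymptotics for sums of random variables with local subexponential behaviour. *J. Theoret. Probab.* 16:489–518, 2003.
- R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.
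- B. Bordelon, C. Pehlevan. Learning curves for SGD on structured features. *ICLR*, 2022.
- J. Chover, P. Ney, S. Wainger. Functions of probability measures. *J. Analyse Math.* 26, 1973.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. arXiv:2102.04396, 2021.
- C. Paquette, E. Paquette. Dynamics of stochastic momentum methods on large-scale, quadratic models. arXiv:2106.03696, 2021.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074, 2024.
- A. Varre, L. Pillaud-Vivien, N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. *NeurIPS*, 2021.
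- M. Velikanov, D. Kuznedelev, D. Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. *ICLR*, 2023. arXiv:2206.11124.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
- D. Yarotsky, M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. *ICLR*, 2025. arXiv:2410.04228.

## Appendix A. Related work

**The SE model and its phases.** The dynamics (1), the condition $\widetilde U(1)<1$, the constants $C_{\rm signal},C_{\rm noise}$, and formula (9) for $\zeta\ne\eta$ are due to Velikanov et al. (2023). They also use the sum of the two power laws informally, to locate the transition between the phases. The two exponents were known earlier for SGD without momentum (Berthier et al., 2020; Varre et al., 2021). A closed spectral recursion for Gaussian features appears in Bordelon & Pehlevan (2022).

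**Pointwise asymptotics.** The closest later result is Theorem 3 of Yarotsky & Velikanov (2025), who treat the wider class of algorithms with finite memory. They expand the loss over all sets of noise injection times and identify the dominant terms as those with one long propagator. This gives the first and third cases of (8) when the propagators are nonnegative and have the appropriate power-law decay. Their sufficient condition for nonnegativity is $\tau\le0$, while the 2023 theorem concerns $0<\tau\le1$. The example in Section 3 shows that both nonnegativity and decay can fail in that range. Our Step 2 below reflects their picture of one long propagator. The two limits (10) are their propagator asymptotics at $\tau=0$, as stated in Yarotsky (2025, Theorem 2), and we reprove them here.

**Volterra equations for SGD.** Scalar convolution equations for the loss were developed by Paquette et al. (2021) and, with momentum, by Paquette & Paquette (2021). They are applied to power-law models by Paquette et al. (2024) and Ferbach et al. (2025). Equation (6) comes from the same variation-of-constants idea, applied to each mode separately.

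**Classical tools.** Splitting a convolution into distant and recent parts, and closing an inequality for an upper limit, are standard for renewal and Volterra equations with heavy-tailed kernels. For this theory see Chover et al. (1973), Asmussen et al. (2003) and, for finite systems, Appleby et al. (2006). Weighted maximum norms are a standard device of Perron–Frobenius theory. Appendix B.1 is the usual Lyapunov computation for a second-order recurrence, and the integral in Appendix B.2 is the elementary Abelian direction of Karamata's theorem (Feller, 1971, Chapter XIII). Our contribution is the observation that the form (6) and the weights in (7) let these tools prove the whole theorem.

## Appendix B. Proofs

### B.1 Sums of the kernels

**Proof of Lemma 1.** Fix $k$ and let $d=1+\beta-a_k$. The characteristic polynomial of (5) is $\chi(r)=r^2-dr+\beta$. By (2),

$$
\chi(1)=a_k>0,\qquad \chi(-1)=2+2\beta-a_k>0,
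$$

and the product of the roots is $\beta\in(-1,1)$. Hence both roots lie in the open unit disc, and all solutions of (5) decay exponentially.

For a solution $x_t$, put

$$
E_t=(1+\beta)(x_t^2+\beta^2x_{t-1}^2)-2d\beta\,x_tx_{t-1}.
$$

By (5), $\beta^2x_{t-1}^2-x_{t+1}^2=d\,x_t(\beta x_{t-1}-x_{t+1})$. Therefore

$$
E_t-E_{t+1}=(1-\beta)\big[(1+\beta)^2x_t^2-d\,x_t(x_{t+1}+\beta x_{t-1})\big]=(1-\beta)\big[(1+\beta)^2-d^2\big]x_t^2=D_kx_t^2 .
$$

Telescoping gives $\sum_{t\ge0}x_t^2=E_0/D_k$. For $q_k$ and $p_k$ this yields

$$
G_k=\frac{\gamma(1+\beta)a_k^2}{D_k},\qquad F_k=y_k(0)\,\frac{(1+\beta)(1-\beta)^2+2\beta a_k}{D_k}.
$$

Thus $G_k=O(k^{-\nu})$ is summable. Multiplying by $\omega_k$ and comparing with (4) gives the two identities. The last sum is positive because $F_k\ge y_k(0)$. ∎

### B.2 Decay of the kernels

**Lemma 2.** *As $t\to\infty$,*

$$
t^\zeta\sum_kf_k(t)\to c_f:=\frac K2\,\Gamma(\zeta+1)\,c^{-\zeta},\qquad
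t^\eta\sum_kg_k(t)\to c_g:=\frac\gamma{4\nu}\,\Gamma(\eta)\,c^{1/\nu}, \tag{10}
$$

*while $t^\zeta\sup_kf_k(t)\to0$ and $t^\eta\sup_kg_k(t)\to0$.*

**Proof.** Each mode decays exponentially, so we may discard finitely many $k$. Since $\chi(r)=(r-1)(r-\beta)+a_kr$, for large $k$ the roots are $r_k=1-\frac{a_k}{1-\beta}+O(a_k^2)$ and $\beta/r_k$. A solution of (5) with $x_0=1$ is

$$
x_t=A_kr_k^t+(1-A_k)(\beta/r_k)^t,\qquad A_k=\frac{x_1-\beta/r_k}{r_k-\beta/r_k}.
$$

Here $A_k\to1$ for $p_k$, and $A_k\to1/(1-\beta)$ for $q_k$.

Put $\mu_k=-2\ln r_k\sim ck^{-\nu}$ and fix $\sigma\in(|\beta|,1)$. Squaring shows that, uniformly in large $k$ and $t\ge1$, both $f_k(t)$ and $g_k(t)$ have the form

$$
m_k\big(e^{-\mu_kt}+O(\sigma^t)\big).
$$

The coefficients are $m_k=(1+o(1))\,y_k(0)$ for $f$ and $m_k=(1+o(1))\frac{\gamma c^2}4k^{-2\nu}$ for $g$. They are summable, so the $O(\sigma^t)$ terms are negligible. By (3) and $\nu\eta=2\nu-1$, their tails satisfy

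$$
\sum_{l\ge k}m_l=(Q+o(1))k^{-\nu\theta},\qquad (\theta,Q)=\Big(\zeta,\frac K2\Big)\ \text{ or }\ \Big(\eta,\frac{\gamma c^2}{4\nu\eta}\Big), \tag{11}
$$

respectively.

Let $N(x)=\sum_{k:\,\mu_k\le x}m_k$. As $x\to0$, this sum lies between two tails starting at indices $(1+o(1))(c/x)^{1/\nu}$, so $N(x)=(Q+o(1))(x/c)^\theta$. Since $N$ is bounded, also $N(x)\le\mathrm{const}\cdot x^\theta$ for all $x>0$. By dominated convergence,

$$
t^\theta\sum_km_ke^{-\mu_kt}=\int_0^\infty t^\theta N(x/t)\,e^{-x}\,dx\ \longrightarrow\ Qc^{-\theta}\,\Gamma(\theta+1),
$$

which is (10).

Finally, subtracting consecutive tails in (11) gives $m_k=o(\mu_k^\theta)$. Hence, for any $\varepsilon>0$, all but finitely many modes satisfy $t^\theta m_ke^{-\mu_kt}\le\varepsilon\sup_{x>0}x^\theta e^{-x}$ for every $t$. The remaining modes decay exponentially. This proves the claim about the suprema. ∎

### B.3 Proof of Theorem 1

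**Step 1: the accumulated loss.** Let $Y_k=\sum_{t\le T}y_k(t)$ and $Y=\sum_kY_k=\sum_{t\le T}L(t)$. All terms in (6) are nonnegative, so summing over $t\le T$ gives

$$
Y_k\le\sum_{t\le T}f_k(t)+G_k(Y-\tau Y_k),
\qquad\text{that is,}\qquad
Y_k\le\omega_k\sum_{t\le T}f_k(t)+\omega_kG_kY .
$$

Summing over $k$ and using Lemmas 1 and 2, we get

$$
(1-u)\sum_{t\le T}L(t)\le\sum_k\omega_k\sum_{t\le T}f_k(t)=O\Big(\sum_{t=1}^Tt^{-\zeta}\Big).
$$

If $\zeta<\eta$, the right side is $o(T^{\eta-\zeta})$, because $t^{-\zeta}=o(t^{\eta-\zeta-1})$. If $\zeta\ge\eta$, then $\zeta>1$ and it is bounded. In that case we may repeat the computation with $T=\infty$, where the inequalities become equalities. Thus

$$
\sum_{t\le T}L(t)=o(T^{\eta-\zeta})\ \ \text{ if }\zeta<\eta,\qquad\quad
\sum_{t\ge0}L(t)=\frac{\widetilde V(1)}{2(1-u)}<\infty\ \ \text{ if }\zeta\ge\eta. \tag{12}
$$

**Step 2: the distant past.** Fix $\rho\in(0,1)$ such that $\delta:=u\rho^{-\xi}<1$. Split (6) as $y(t)=y^{\rm old}(t)+y^{\rm new}(t)$, where

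$$
y^{\rm old}(t)=f(t)+\sum_{s<\rho t}g(t-s)n(s),\qquad y^{\rm new}(t)=\sum_{\rho t\le s<t}g(t-s)n(s).
$$

By the definitions of $P$ and $n$,

$$
\big[P\big(g(j)n(s)\big)\big]_k=L(s)\sum_lg_l(j)-\tau\sum_lg_l(j)y_l(s)-\tau g_k(j)n_k(s).
$$

Each subtracted term is at most $L(s)\sup_lg_l(j)$. By Lemma 2, the expression equals $(c_g+o(1))j^{-\eta}L(s)$ as $j\to\infty$, uniformly in $k$ and $s$. Likewise, $[Pf(t)]_k=(c_f+o(1))t^{-\zeta}$ uniformly in $k$. All lags $j=t-s$ in $y^{\rm old}(t)$ exceed $(1-\rho)t$, so

$$
t^\xi\big[Py^{\rm old}(t)\big]_k=(c_f+o(1))\,t^{\xi-\zeta}+(c_g+o(1))\,t^{\xi-\eta}\sum_{s<\rho t}(1-s/t)^{-\eta}L(s).
$$

The first term tends to $c_f=(1-u)C_{\rm signal}$ if $\zeta\le\eta$, and to $0$ otherwise.

In the second term, the factors $(1-s/t)^{-\eta}$ are bounded by $(1-\rho)^{-\eta}$ and tend to $1$ for each $s$. By (12), this term tends to $0$ if $\zeta<\eta$. Otherwise, by dominated convergence, it tends to $c_g\widetilde V(1)/(2(1-u))=(1-u)C_{\rm noise}$. In all cases,

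$$
t^\xi\big[Py^{\rm old}(t)\big]_k\to(1-u)C_*\quad\text{uniformly in }k. \tag{13}
$$

**Step 3: contraction on the recent past.** For $t\ge1$, define

$$
e_t=\sup_k\Big|\frac{t^\xi n_k(t)}{\omega_k}-C_*\Big|<\infty,\qquad \bar e_t=\max_{\rho t\le s<t}e_s,
$$

with an empty maximum equal to $0$. Inserting $|n_k(s)-C_*\omega_ks^{-\xi}|\le e_s\omega_ks^{-\xi}$ into $y^{\rm new}$ gives

$$
t^\xi y_k^{\rm new}(t)=C_*\omega_k\sum_{1\le j\le(1-\rho)t}(1-j/t)^{-\xi}g_k(j)+R_k(t),\qquad |R_k(t)|\le\rho^{-\xi}\,\bar e_t\,\omega_kG_k .
$$

We have $(1-j/t)^{-\xi}\le\rho^{-\xi}$ in this sum, and $\sum_{k,j}g_k(j)<\infty$. By dominated convergence, the first term on the right converges in $\ell^1$, as a sequence in $k$, to $C_*\omega G$.

Now apply $P$, add (13), and use the identity in (7). Uniformly in $k$,

$$
t^\xi n_k(t)=(1-u)C_*+C_*\big(\omega_k-(1-u)\big)+[PR(t)]_k+o(1)=C_*\omega_k+[PR(t)]_k+o(1).
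$$

Since $P$ preserves order, the inequality in (7) gives $|[PR(t)]_k|\le\delta\,\bar e_t\,\omega_k$. Dividing by $\omega_k$, which is bounded below, we obtain

$$
e_t\le\delta\max_{\rho t\le s<t}e_s+o(1). \tag{14}
$$

Choose $t_0$ so that the $o(1)$ term is at most $1$ for $t>t_0$. By induction, $e_t\le\max\{e_1,\dots,e_{t_0},(1-\delta)^{-1}\}$ for all $t$. Taking upper limits in (14) now gives $\limsup e_t\le\delta\limsup e_t<\infty$, and hence $e_t\to0$.

For fixed $t$, we have $n_k(t)\to L(t)$ and $\omega_k\to1$ as $k\to\infty$. Therefore $|t^\xi L(t)-C_*|\le e_t$, which proves (8). Since $\xi<2$, summing $tL(t)=(C_*+o(1))t^{1-\xi}$ gives (9). ∎
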